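\documentclass[envcountsame]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,booktabs,enumerate,xspace}

\newcommand{\ea}{(1+1)~EA\xspace}
\newcommand{\pmut}{\mathsf{pmut}_{\beta}}
\newcommand{\fmut}{\mathsf{fmut}_{\beta}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pr}[1]{\mathsf{Pr}\left(#1\right)}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\renewenvironment{proof}{\paragraph{Proof}}{\hfill$\square$\medskip}

\begin{document}

\title{Evolutionary Algorithms and Submodular Functions:\\ How Heavy Must the Tail Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Friedrich, G\"obel, Quinzan and Wagner showed that the \ea with their power-law operator $\pmut$ finds a $(1/3-\varepsilon/n)$-approximation of any non-negative submodular function in expected time $\mathcal{O}(\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta)$. Their proof works from every initial solution, and it waits for a mutation of all $n$ bits. We study how far this guarantee can be improved.

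We determine the exact ratio that single flips, together with unbiased mutations of up to $\rho n$ bits, guarantee in expected polynomial time from every initial solution. It equals $\rho/2$ up to $\rho=2-\sqrt2$, follows a different rational function afterwards, and reaches $1/3$ only at $\rho=1$. In particular, the operator $\fmut$ of Doerr et al.\ guarantees only $1/4$. We then show that $\pmut$ reaches the ratio $1/3$, without an error term, in expected time $\mathcal{O}(n\log n+n^{\beta-2/3})$. From a worst-case initial solution it needs time $\Omega(n^{\beta-2/3})$, even for the ratio $1/3-\varepsilon/n$.

Finally, we consider uniformly random initial solutions. For $\beta>2$, every fixed positive ratio below $1/3$ takes expected time $\Theta(n^{\beta-1})$ on the worst function. For symmetric submodular functions under a matroid constraint, every fixed ratio above $1/3$ can take exponential expected time.
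\end{abstract}

\section{Introduction}
An elitist evolutionary algorithm can leave a strict local optimum only by changing several bits at once. Its worst-case behavior therefore depends on the tail of the distribution of the number of flipped bits. Standard bit mutation flips each of the $n$ bits with probability $1/n$ and has a very light tail.

Doerr et al.~\cite{DLMN} introduce the operator $\fmut$, which draws a mutation rate of at most $1/2$ from a power law with exponent $\beta>1$. Friedrich, Quinzan and Wagner~\cite{FQW} study operators that can flip any number of bits, in order to escape large basins of attraction. Friedrich, G\"obel, Quinzan and Wagner~\cite{FGQW} introduce $\pmut$, in which the number of flipped bits follows a power law on the whole range $\{1,\dots,n\}$. Unlike $\fmut$, this operator flips far more than $n/2$ bits with inverse polynomial probability.

The main application in~\cite{FGQW} is the maximization of non-negative submodular functions. Feige et al.~\cite{FMV} prove that a local optimum or its complement is a $1/3$-approximation, and $\pmut$ produces the complement once in $\Theta(n^\beta)$ steps. This yields the ratio $1/3-\varepsilon/n$ in expected time $\mathcal{O}(\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta)$, whatever the initial solution~\cite[Section~4.1]{FGQW}. No lower bound accompanies this result. It leaves open whether the part of the tail that distinguishes $\pmut$ from $\fmut$ is needed, and whether the term $n^\beta$ is a true cost. We answer both questions for guarantees that hold from every initial solution.

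\subsubsection*{The Ratio as a Function of the Mutation Size}
For $0<\rho\le1$ define $\alpha(\rho)$ by
\begin{equation}\label{eq:alpha}
\frac1{\alpha(\rho)}=\max\left\{\frac2\rho,\ 3+\frac{(1-\rho)^2(2-\rho)}{\rho}\right\}.
\end{equation}
Both terms decrease with $\rho$, and the first attains the maximum exactly for $\rho\le2-\sqrt2$. For example, $\alpha(1/2)=1/4$, $\alpha(2/3)=9/29$ and $\alpha(1)=1/3$.

Suppose that an unbiased operator flips a single bit, and also at least $\rho n$ bits, with inverse polynomial probability. We show (Section~\ref{sec:ratio}) that the \ea then reaches every fixed ratio below $\alpha(\rho)$ in expected polynomial time. Conversely, for every fixed ratio above $\alpha(\rho)$ there are a function and an initial solution for which mutations of at most $\rho n$ bits need exponential time. Hence the ratio $1/3$ requires mutations of almost all bits. The guarantee of $\fmut$ is $1/4$, the same as that of a random set, and it is no better on weighted directed cuts.

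\subsubsection*{The Run Time of Power-Law Mutation}
We show (Sections~\ref{sec:near} and~\ref{sec:time}) that $\pmut$ reaches the ratio $1/3$ in expected time $\mathcal{O}(n\log n+n^{\beta-2/3})$, and that $\Omega(n^{\beta-2/3})$ steps are necessary from a worst-case initial solution. The bounds match for $\beta>5/3$. The exponent has a simple explanation. On the hardest instances, flipping all but $qn$ bits loses $\Theta(q^2)$ in expectation, while the outcome fluctuates by $\Theta(\sqrt{q/n})$. The two effects balance at $q=n^{-1/3}$, so about $n^{2/3}$ mutation sizes are useful.

The lower bounds above choose the initial solution. We also give two simpler ones for a uniformly random initial solution. For $\beta>2$, any constant ratio costs $\Omega(n^{\beta-1})$ expected steps on some function (Section~\ref{sec:uniform}). For symmetric functions under a matroid constraint, the constant $1/3$ of~\cite[Section~5]{FGQW} cannot be raised in subexponential expected time (Section~\ref{sec:matroid}). Table~\ref{tab} collects these bounds.

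\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
setting & ratio & initial solution & expected run time\\
\midrule
$\pmut$, previous bound~\cite{FGQW} & $1/3-\varepsilon/n$ & any & $\mathcal{O}(n^3\log n+n^\beta)$\\
\midrule
$\pmut$ & $1/3$ & any & $\mathcal{O}(n\log n+n^{\beta-2/3})$\\
$\pmut$ & $1/3-\varepsilon/n$ & worst case & $\Omega(n^{\beta-2/3})$\\
$\fmut$ & $1/4+\varepsilon$ & worst case & $2^{\Omega(n)}$\\
$\pmut$, $\beta>2$ & $1/3-\varepsilon$ & uniform & $\Theta(n^{\beta-1})$\\
$\pmut$, symmetric $f$, matroid & $1/3+\varepsilon$ & uniform & $2^{\Omega(n)}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Bounds for the \ea on the worst non-negative submodular function, for fixed $\beta>1$ and fixed $0<\varepsilon<1/3$.}
\label{tab}
\end{table}

\subsubsection*{Earlier Work on Submodular Maximization}
Feige et al.~\cite{FMV} show that a random set achieves $1/4$ in expectation, and they give a directed graph on four vertices on which the ratio $1/3$ of local search is tight. We use their decomposition of the ground set into four blocks and their sampling lemma. Our second hard function arises from their graph by replacing one arc with a term of degree four. We enlarge small instances through the multilinear extension, as Vondr\'ak~\cite{Von} does.

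Qian et al.~\cite{QYTYZ} obtain the ratio $1/3-\varepsilon/n$ in expected time $\mathcal{O}(\frac1\varepsilon n^4\log n)$ for a multi-objective EA that evaluates complements explicitly. Problem-specific algorithms do better: double greedy achieves $1/2$~\cite{BFNS}, and greedy in random order achieves $\sqrt2-1$~\cite{GGPS}. Li et al.~\cite{LFKK} prove that every algorithm with a fixed ratio above $1/4$ needs $\Omega(n/\log n)$ queries, so our term $n\log n$ leaves at most polylogarithmic room. The ratio $1/3$ for symmetric functions under a matroid constraint goes back to Lee et al.~\cite{LMNS}.

\section{Preliminaries}
\subsection{The algorithm and its mutation operators.}
We identify bit strings with subsets of a ground set $V$ of size $n$. We write $\oplus$ for the symmetric difference, $\overline S=V\setminus S$, $x^+=\max\{x,0\}$ and $[j]=\{1,\dots,j\}$.

An \emph{unbiased} mutation operator draws a number $K\in\{0,\dots,n\}$ from a fixed distribution, and then a uniformly random set $R\subseteq V$ of size $K$. The \ea replaces its current solution $S$ by $S\oplus R$ if $f(S\oplus R)\ge f(S)$. We put $p_1=\pr{K=1}$.

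For $\pmut$, the probability of $K=k$ is proportional to $k^{-\beta}$ on $[n]$, so it lies between $k^{-\beta}/\zeta(\beta)$ and $k^{-\beta}$. The operator $\fmut$ draws an integer $1\le j\le n/2$ with probability proportional to $j^{-\beta}$ and flips each bit independently with probability $j/n$. These two operators and standard bit mutation are unbiased and have $p_1=\Omega(1)$.

Let $\opt$ be the optimal value. The \emph{run time for ratio $\tau$} is the number of iterations until $f(S)\ge\tau\cdot\opt$. Throughout, $\beta>1$ is fixed and $n$ is sufficiently large.

\subsection{Submodular functions.}
A function $f$ is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Equivalently, it has diminishing returns: the gain from adding an element does not increase when the set grows. The first lemma is a form of the greedy bound of Edmonds~\cite{Edm}.

\begin{lemma}\label{lem:chain}
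Let $g\colon2^U\to\mathbb R$ be submodular, and let $T\subseteq U$, $P\subseteq U\setminus T$ and $M\subseteq T$. There are weights $(u_i)_{i\in P\cup M}$ with sum $g(T\cup P)+g(T\setminus M)-2g(T)$ such that
\[
g(T\oplus R)\ge g(T)+\sum_{i\in R}u_i\qquad\text{for all }R\subseteq P\cup M.
\]
Each $u_i$ is the change of $g$ when $i$ is flipped in some set that agrees with $T$ on $i$.
\end{lemma}
\begin{proof}
Take a maximal chain from $T\setminus M$ to $T\cup P$ that passes through $T$. Let $w_i$ be the increment of $g$ when $i$ joins the chain. Let $X$ lie between $T\setminus M$ and $T\cup P$, and add the elements of $X\cap(P\cup M)$ to $T\setminus M$ in chain order. By diminishing returns, each element $i$ contributes at least $w_i$, with equality if $X=T$. Put $u_i=w_i$ on $P$ and $u_i=-w_i$ on $M$.
\end{proof}

Taking expectations gives the sampling lemma of~\cite{FMV}. If $Z\subseteq T$ or $Z\cap T=\emptyset$, and a random set $R\subseteq Z$ contains each element of $Z$ with probability $x$, then
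\begin{equation}\label{eq:sample}
\expect{g(T\oplus R)}\ge(1-x)\,g(T)+x\,g(T\oplus Z).
\end{equation}

Given a solution $S$ and an optimal set $C$, we split $V$ into the \emph{blocks}
\[
A=S\cap C,\qquad B=S\setminus C,\qquad D=C\setminus S,\qquad E=V\setminus(S\cup C).
\]
Unions of blocks are written by juxtaposition, so $S=AB$, $C=AD$ and $\overline S=DE$. The \emph{local gain} of $S$ is $G(S)=\sum_{i\in V}(f(S\oplus\{i\})-f(S))^+$. The next lemma is the local search argument of~\cite{FMV}, expressed through the local gain (cf.\ \cite[Lemma~3.2]{GGPS}).

\begin{lemma}\label{lem:local}
Let $f$ be non-negative and submodular with $\opt=1$. Then
\[
1+f(DE)\ \ge\ f(D)+f(ADE)\ \ge\ 2-2f(S)-G(S).
\]
\end{lemma}
\begin{proof}
The first inequality is submodularity for $AD$ and $DE$. By submodularity and non-negativity, both $f(A)+f(D)$ and $f(ABD)+f(ADE)$ are at least $f(AD)=1$. By diminishing returns, $f(A)-f(S)$ is at most the sum of the changes caused by single deletions from $B$, and $f(ABD)-f(S)$ is at most the sum of the changes caused by single insertions from $D$. Hence $f(A)+f(ABD)\le2f(S)+G(S)$, and the second inequality follows.
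\end{proof}

\subsection{Probabilistic tools.}
We use the additive drift theorem~\cite{HY}: if a bounded non-negative potential starts at $\Phi_0$ and, until a stopping time, drops by at least $c$ per step in conditional expectation, then the stopping time has mean at most $\Phi_0/c$.

We also use Hoeffding's inequality for sampling without replacement~\cite{Hoe}, applied to a sample or to its complement. If $R\subseteq V$ is a uniform set of size $0<k<n$, then for all $Z\subseteq V$ and $y>0$,
\begin{equation}\label{eq:hoeffding}
\pr{\bigl||R\cap Z|-k|Z|/n\bigr|\ge y}\le2\exp\left(-2y^2/\min\{k,n-k\}\right).
\end{equation}

\section{Two Artificial Landscapes}\label{sec:land}
Partition $V$ into four sets $A,B,D,E$ of size at least $n/5$ each, and let $S=A\cup B$. For a solution $X$ and a part $Z$, let $x_Z=|(X\oplus S)\cap Z|/|Z|$ be the fraction of $Z$ on which $X$ differs from $S$. For $w\ge1$ and $0<\gamma\le1$ define
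\begin{align*}
f_1(X)={}&w\,x_Bx_D+\gamma(1-x_B)(1-x_D)+(1-x_A)(1-x_E),\\
f_2(X)={}&w\,x_Bx_D+\gamma(1-x_B)(1-x_D)+(1-x_A)x_B+x_D(1-x_E)\\
&+(1-x_A)(1-x_B)(1-x_D)(1-x_E).
\end{align*}
Both functions are non-negative and have value $1+\gamma$ at $S$. Moreover, $f_1(A\cup D)=1+w$ and $f_2(A\cup D)=2+w$.

\begin{lemma}\label{lem:subm}
The function $f_1$ is a weighted directed cut function, and $f_2$ is submodular.
\end{lemma}
\begin{proof}
For $f_1$, take all arcs from $D$ to $B$, from $B$ to $D$ and from $A$ to $E$, and spread the total weights $w$, $\gamma$ and $1$ evenly over them.

The polynomial $f_2$ is multilinear, so the second difference for two elements of the same part is zero. Adding an element lowers $x_A$ or $x_B$, or raises $x_D$ or $x_E$. It therefore suffices that the mixed partial derivatives are non-positive for the pairs $A,B$ and $D,E$, and non-negative for the other four pairs. The first two are $-1+(1-x_D)(1-x_E)$ and $-1+(1-x_A)(1-x_B)$. The other four are sums of non-negative terms.
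\end{proof}

Let $\psi_i(p)$ be $1+\gamma$ minus the value of the polynomial $f_i$ at $x_A=x_B=x_D=x_E=p$. This is the typical loss when $pn$ bits of $S$ are flipped. With $q=1-p$,
\begin{align}
\psi_1(p)&=\gamma(1-q^2)+p^2\left(\frac2p-(1+w)\right),\label{eq:psi1}\\
\psi_2(p)&=(\gamma+q^2)(1-q^2)-(w-1)p^2=\gamma(1-q^2)+p^2\left(3+\frac{q^2(2-p)}p-(2+w)\right).\label{eq:psi2}
\end{align}

\begin{lemma}\label{lem:trap}
Let $i\in\{1,2\}$ and $k\in[n]$. Let $\pi_k$ be the probability that flipping $k$ uniformly chosen bits of $S$ yields an $f_i$-value of at least $f_i(S)$.
\begin{enumerate}[(1)]
\item If $k<\gamma n/(5(w+2))$, then $\pi_k=0$.
\item Let $\psi_i(k/n)\ge y>0$. If $k=n$, then $\pi_k=0$. Otherwise
\[
\pi_k\le8\exp\left(-\frac{y^2n^2}{200(w+3)^2\min\{k,n-k\}}\right).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} Both polynomials are non-increasing in $x_A$ and $x_E$. Setting these to zero gives
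\[
f_i(X)-f_i(S)\le-\gamma(x_B+x_D)+(w+2)x_Bx_D.
\]
Since $x_B\le5k/n<\gamma/(w+2)$, this is negative unless $x_B=x_D=0$. In that case $f_i(X)=\gamma+(1-x_A)(1-x_E)<f_i(S)$, because $k\ge1$.

\emph{(2)} For $k=n$ the loss is exactly $\psi_i(1)$. Let $k<n$. All partial derivatives have absolute value at most $w+3$ on $[0,1]^4$. Thus $f_i(X)\ge f_i(S)$ requires $|x_Z-k/n|\ge y/(4(w+3))$ for some part $Z$. The number of flips in $Z$ then deviates from its mean by at least $yn/(20(w+3))$. Apply \eqref{eq:hoeffding} to the four parts.
\end{proof}

\section{Submodular Maximization without Constraints}
In the upper bounds of this section, $f$ is non-negative and submodular, and it is scaled so that $\opt=1$.

\subsection{The whole tail is needed.}\label{sec:ratio}
We first show that, when single flips gain little, a large mutation improves every solution whose value is clearly below the curve $\alpha$.

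\begin{lemma}\label{lem:noise}
Let $S\subseteq V$, let $R$ be a uniform set of size $k\ge1$, and let $p=k/n$. Then
\[
\expect{f(S\oplus R)}-f(S)\ge p^2\left(1-\frac{f(S)}{\alpha(p)}\right)-G(S)-\frac6n.
\]
\end{lemma}
\begin{proof}
Let $F(x_A,x_B,x_D,x_E)$ be the expected value of $f$ when, starting from $S$, each block $Z$ is flipped as a whole with probability $x_Z$, independently. Empty blocks do not affect $F$. Condition on the fractions $x_Z=|R\cap Z|/|Z|$. The sets $R\cap Z$ are then independent and uniform, so \eqref{eq:sample}, applied to one block after another, bounds the conditional expectation of $f(S\oplus R)$ from below by $F(x_A,x_B,x_D,x_E)$.

Fix a representative of each non-empty block. The mean of $F(x_A,x_B,x_D,x_E)$ is the expected value obtained by flipping exactly the blocks whose representatives lie in $R$. Their memberships in $R$ are at most four draws without replacement from $n$ items, $k$ of which are marked. These can be coupled with draws with replacement, except with probability $\binom42/n$. Hence $\expect{f(S\oplus R)}\ge F(p,p,p,p)-6/n$.

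Write $q=1-p$, $s=f(S)$ and $d=f(D)+f(ADE)$. Dropping five non-negative terms from the sixteen in $F$ gives
\begin{align*}
F(p,p,p,p)\ge{}&q^4s+q^3p\,[f(A)+f(B)+f(ABD)+f(ABE)]\\
&+q^2p^2\,[1+f(AE)+f(BD)]+qp^3d+p^4f(DE).
\end{align*}
Both $f(A)+f(B)$ and $f(ABD)+f(ABE)$ are at least $s$. Also, $f(AE)+f(DE)\ge f(ADE)$ and $f(BD)+f(DE)\ge f(D)$. Together with Lemma~\ref{lem:local} we have
\[
f(AE)+f(BD)+2f(DE)\ge d,\qquad f(DE)\ge d-1,\qquad d\ge2-2s-G(S).
\]
Let $\nu=(p^4-2p^2q^2)^+$, so that $0\le(p^4-\nu)/2\le p^2q^2$. We use the first of these inequalities with weight $(p^4-\nu)/2$ and the second with weight $\nu$. With $\kappa=2qp^3+p^4+\nu\le2$, and then using the third inequality,
\begin{align*}
F(p,p,p,p)&\ge(q^4+2q^3p)s+q^2p^2-\nu+\kappa d/2\\
&\ge(q^4+2q^3p-\kappa)s+(q^2p^2-\nu+\kappa)-G(S)\\
&=(1-2p-\nu)s+p^2-G(S).
\end{align*}
Finally, $2/p+p^2-2q^2=3+q^2(2-p)/p$, so $2p+\nu=p^2/\alpha(p)$ by \eqref{eq:alpha}.
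\end{proof}

The two landscapes of Section~\ref{sec:land} match the two branches of $\alpha$.

\begin{theorem}\label{thm:ratio}
Fix $0<\rho\le1$ and $0<\varepsilon\le1$, and consider the \ea with any unbiased mutation operator.
\begin{enumerate}[(1)]
\item For every non-negative submodular function and every initial solution, the expected run time for ratio $\alpha(\rho)-\varepsilon$ is $\bigo{n/p_1+1/\pr{K\ge\rho n}}$.
\item For some non-negative submodular function and some initial solution, the expected run time for ratio $\alpha(\rho)+\varepsilon$ is at least $1/(\pr{K>\rho n}+e^{-\Omega(n)})$. If $\rho\le2-\sqrt2$, a weighted directed cut function suffices.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} Let $f(S)<\alpha(\rho)-\varepsilon$. If $G(S)\ge\rho^2\varepsilon$, single flips raise the fitness by at least $p_1\rho^2\varepsilon/n$ in expectation. Otherwise, let $p=k/n\ge\rho$. Since $\alpha(\rho)\le\alpha(p)\le1/3$, we have $1-f(S)/\alpha(p)\ge3\varepsilon$. By Lemma~\ref{lem:noise}, a mutation of $k$ bits gains at least $2\rho^2\varepsilon-6/n\ge\rho^2\varepsilon$ in expectation, and selection can only increase this gain. No step lowers the fitness. So $1-f(S)$ has drift at least $\rho^2\varepsilon\min\{p_1/n,\pr{K\ge\rho n}\}$, and the additive drift theorem applies.

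\emph{(2)} Let $\gamma=\varepsilon$. For $\rho\le2-\sqrt2$ take $f=f_1$ with $1+w=1/\alpha(\rho)$. For larger $\rho$ take $f=f_2$ with $2+w=1/\alpha(\rho)$. Start at $S=A\cup B$, where $f(S)/\opt\le(1+\varepsilon)\alpha(\rho)<\alpha(\rho)+\varepsilon$.

For $p\le\rho$, the last bracket in \eqref{eq:psi1} or \eqref{eq:psi2}, respectively, is non-negative. Hence $\psi_i(p)\ge\gamma(1-q^2)\ge\gamma p$. For $1\le k\le\rho n$, Lemma~\ref{lem:trap}(2) now gives $\pi_k\le8e^{-\Omega(k)}$, and Lemma~\ref{lem:trap}(1) gives $\pi_k=0$ unless $k=\Omega(n)$. Thus each step leaves $S$ with probability at most $\pr{K>\rho n}+e^{-\Omega(n)}$.
\end{proof}

\begin{corollary}
Consider the supremum of the ratios that the \ea reaches in expected polynomial time on every non-negative submodular function and from every initial solution. It is $0$ for standard bit mutation, $1/4$ for $\fmut$, and $1/3$ for $\pmut$. In each case, any larger constant takes expected time $2^{\Omega(n)}$ in the worst case.
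\end{corollary}
\begin{proof}
By Chernoff bounds, $\pr{K>\rho n}\le e^{-\Omega(n)}$ for every $\rho>0$ under standard bit mutation, and for every $\rho>1/2$ under $\fmut$. For $\rho=1$ this probability is always zero. On the other hand, $\pr{K\ge\rho n}=\Omega(n^{1-\beta})$ for every $\rho<1/2$ under $\fmut$, and for every $\rho<1$ under $\pmut$. Apply Theorem~\ref{thm:ratio} and the continuity of $\alpha$.
\end{proof}

\subsection{Near-complements are good enough.}\label{sec:near}
Lemma~\ref{lem:noise} bounds an expectation. To find the exact run time we need the probability that a set near $\overline S$ has value at least $1/3$, including the help it gets from fluctuations. In this subsection, $R$ contains each element independently with probability $q$, and
\[
\sigma=\tfrac1{32}\sqrt{q/n}\quad\text{if }q\ge1/n,\qquad\sigma=0\quad\text{otherwise}.
\]
Note that $\sigma\le q$. We begin with linear functions. The stopping argument in the proof is a one-sided version of that of Hoffmann-J{\o}rgensen~\cite{HJ}.

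\begin{lemma}\label{lem:linear}
Let $0<q\le1/2$ and $\lambda\ge0$, and let $(u_i)$ be at most $n$ real weights with $u_i\le\lambda$. With probability at least $1/26$,
\[
\sum_{i\in R}u_i\ge q\sum_iu_i+\sigma\|u\|_1-\frac\lambda4.
\]
\end{lemma}
\begin{proof}
Pad $u$ with zeros to length $n$, and assume $u\ne0$. Let $\xi_i$ be the indicator of $i\in R$. Put $L=\sum_iu_i(\xi_i-q)$ and $\mu=\expect{L^+}=\expect{|L|}/2>0$.

We claim that $\mu\ge4\sigma\|u\|_1$. We may assume $q\ge1/n$. Let $\chi_i=\xi_i-\xi_i'$ for an independent copy $\xi'$, and let $Y=\sum_i\chi_i$. The function $u\mapsto\expect{|\sum_iu_i\chi_i|}$ is convex and invariant under permutations and sign changes. Hence
\[
4\mu\ge\mathbb E\Bigl[\Bigl|\sum_iu_i\chi_i\Bigr|\Bigr]\ge\frac{\|u\|_1}n\,\expect{|Y|}.
\]
Here $\omega=\expect{Y^2}=2nq(1-q)\ge nq\ge1$ and $\expect{Y^4}\le\omega+3\omega^2\le4\omega^2$. H\"older's inequality gives $\expect{|Y|}\ge\omega^{3/2}/\expect{Y^4}^{1/2}\ge\sqrt{nq}/2$, which proves the claim.

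It remains to show $\pr{L\ge(\mu-\lambda)/4}\ge1/26$. If $\lambda\ge9\mu$, this follows from Markov's inequality, as $\pr{L<-2\mu}\le1/2$. Let $\lambda<9\mu$. By Jensen's inequality, any sum of some of the terms of $L$ has expected positive part at most $\mu$. For a single term this says $q(1-q)|u_i|\le\mu$. So every term is at most $\max\{\lambda,q|u_i|\}\le9\mu$.

By Doob's maximal inequality, some partial sum of $L$ exceeds $4\mu$ with probability at most $1/4$. The first partial sum to do so is at most $13\mu$, and the later terms are independent of the earlier ones. Therefore $\expect{(L-13\mu)^+}\le\mu/4$, and
\[
\mu=\expect{L^+}\le\frac\mu4+13\mu\,\pr{L>\frac\mu4}+\frac\mu4.
\]
This gives $\pr{L>\mu/4}\ge1/26$.
\end{proof}

To pass to submodular functions we expose the mutation in two stages and linearize once in each.

\begin{lemma}\label{lem:stages}
Let $g\colon2^U\to[0,1]$ be submodular with $|U|\le n$. Let $T\subseteq U$, $P\subseteq U\setminus T$, $M\subseteq T$, $\lambda\ge0$ and $0<q\le1/4$. Suppose that flipping an element $i$, in any set that agrees with $T$ on $i$, raises $g$ by at most $\lambda$ if $i\in P\cup M$, and does not raise $g$ otherwise. Then with probability at least $c_0=1/1352$,
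\[
g(T\oplus R)\ge(1-4q+\sigma)\,g(T)+q\,[g(T\cup P)+g(T\setminus M)]-208q^2-\frac\lambda4.
\]
\end{lemma}
\begin{proof}
Let $N=U\setminus(P\cup M)$ and $T_1=T\oplus(R\cap N)$.

\emph{(Stage 1)} Apply Lemma~\ref{lem:chain} at each of the three sets $Y\in\{T,\,T\cup P,\,T\setminus M\}$, with $N\setminus T$ and $N\cap T$ as the elements to add and to remove. This gives three vectors of non-positive weights on $N$. Since $g\ge0$, the vector at $Y$ has $\ell_1$-norm at most $2g(Y)$. For $Y=T$, use Lemma~\ref{lem:linear} with $\lambda=0$ and recall that $\sigma\le q$. With probability at least $1/26$,
\begin{equation}\label{eq:st1}
g(T_1)\ge(1-2q+2\sigma)\,g(T).
\end{equation}
For the other two vectors together, the absolute weight of $R\cap N$ has mean at most $4q$. By Markov's inequality, except with probability $1/52$,
\begin{equation}\label{eq:st2}
g(T_1\cup P)+g(T_1\setminus M)\ge g(T\cup P)+g(T\setminus M)-208q.
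\end{equation}
So both inequalities hold with probability at least $1/52$.

\emph{(Stage 2)} Fix such an outcome of $R\cap N$. Lemma~\ref{lem:chain} at $T_1$ gives weights on $P\cup M$ that are at most $\lambda$. By Lemma~\ref{lem:linear}, with probability at least $1/26$,
\[
g(T\oplus R)\ge(1-2q)\,g(T_1)+q\,[g(T_1\cup P)+g(T_1\setminus M)]-\frac\lambda4.
\]
Insert \eqref{eq:st1} and \eqref{eq:st2}, and use $(1-2q)(1-2q+2\sigma)\ge1-4q+\sigma$.
\end{proof}

The fitness function need not have bounded gains. We enforce this property by a convolution with a modular function (cf.\ Lov\'asz~\cite{Lov}), after setting aside the elements with the largest gains. Fix a solution $S$ with its blocks, and let $T=\overline S$. Name the elements of $A\cup E$ as $1,2,\dots$ so that the gains $a_i=(f(T\oplus\{i\})-f(T))^+$ are non-increasing. Let $W_h=a_1+\dots+a_h$.

\begin{lemma}\label{lem:cap}
Suppose that $f(T)\ge t$ and $f(T\cup A)+f(T\setminus E)\ge1+t$. Let $0\le h\le|A\cup E|$ and $\lambda\ge0$ be such that $a_i\le\lambda$ for all $i>h$. For $0<q\le1/4$ put
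\[
b=t+q(1-3t)+\sigma t-qW_h-208q^2-\frac\lambda4.
\]
\begin{enumerate}[(1)]
\item Given $R\cap[h]=\emptyset$, we have $f(T\oplus R)\ge b$ with probability at least $c_0$.
\item Let $\lambda=a_{h+1}>0$. Given $R\cap[h+1]=\{h+1\}$, we have $f(T\oplus R)\ge b+(1-4q)\lambda$ with probability at least $c_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a pair $(X,Y)$ admissible if $Y\oplus T\subseteq X\oplus T$, and define
\[
g(X)=\min\bigl\{f(Y)+\lambda\,|(X\oplus Y)\cap(A\cup E)|\ :\ (X,Y)\text{ admissible}\bigr\}.
\]
Clearly $0\le g\le f$. In terms of indicator vectors, admissibility means $y_i\le x_i$ outside $T$ and $y_i\ge x_i$ inside $T$. So admissible pairs are closed under componentwise union and intersection, and the penalty is a linear function on them. Taking the union and the intersection of two minimizing pairs shows that $g$ is submodular.

If $X$ agrees with $T$ on $i$, a minimizer $Y$ for $X$ remains admissible for $X\oplus\{i\}$. Its penalty grows by $\lambda$ if $i\in A\cup E$, and is unchanged otherwise. Thus $g$ has the bounded gains required in Lemma~\ref{lem:stages}.

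For $Q\subseteq Z$ with $Z\subseteq A$ or $Z\subseteq E$, diminishing returns gives
\[
f(T\oplus Z)\le f(T\oplus Q)+\sum_{i\in Z\setminus Q}a_i.
\]
Let $A'=A\setminus[h]$ and $E'=E\setminus[h]$. The inequality shows that $g(T\oplus Z)=f(T\oplus Z)$ whenever $Z\subseteq A'$ or $Z\subseteq E'$. Applying it also to $A'\subseteq A$ and $E'\subseteq E$, we get
\begin{equation}\label{eq:frozen}
g(T)\ge t,\qquad g(T\cup A')+g(T\setminus E')\ge1+t-W_h.
\end{equation}

\emph{(1)} Fix the elements of $[h]$ as they are in $T$. Apply Lemma~\ref{lem:stages} to $g$ on the remaining elements, with $P=A'$ and $M=E'$, and insert \eqref{eq:frozen}.

\emph{(2)} Let $j=h+1$, $T'=T\oplus\{j\}$, $P=A\setminus[j]$ and $M=E\setminus[j]$. Then $g(T')=g(T)+\lambda$. If $j\in A$, then $T'\cup P=T\cup A'$, and $g(T'\setminus M)\ge g(T\setminus E')+\lambda$ by diminishing returns. If $j\in E$, then $T'\setminus M=T\setminus E'$, and likewise $g(T'\cup P)\ge g(T\cup A')+\lambda$. In both cases $g(T'\cup P)+g(T'\setminus M)\ge1+t-W_h$. Fix the elements of $[j]$ as they are in $T'$, and apply Lemma~\ref{lem:stages} at $T'$.
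\end{proof}

We can now bound the probability that a single mutation finishes the run. Let $\eta=10^{-8}n^{-2/3}$.

\begin{lemma}\label{lem:jump}
Let $f(S)<1/3$ and $z=1/3+\eta-f(S)$, and suppose that $G(S)\le z$. Then $\pmut$ turns $S$ into a set of value at least $1/3$ with probability $\Omega(n^{1-\beta}\max\{\sqrt z,n^{-1/3}\})$. The implicit constant depends only on $\beta$.
\end{lemma}
\begin{proof}
Let $r=10^{-4}\max\{\sqrt z,n^{-1/3}\}$, so that $\eta\le r^2$ and $r\le10^{-4}$. Let
\[
I=\int_0^1\pr{f(T\oplus R)\ge1/3}\,dq.
\]
If $q$ is uniform in $[0,1]$, then $|R|$ is uniform in $\{0,\dots,n\}$. So $T\oplus R=S\oplus\overline R$ is an unbiased mutation of $S$ in which every size has probability $1/(n+1)$. Size $0$ is not a success, and $\pmut$ gives every other size probability at least $n^{-\beta}/\zeta(\beta)$. Hence $\pmut$ succeeds with probability at least $n^{1-\beta}I/\zeta(\beta)$, and it suffices to prove $I=\Omega(r)$.

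By Lemma~\ref{lem:local}, we may use Lemma~\ref{lem:cap} with $t=1-2f(S)-z=1/3+z-2\eta\ge1/4$. Since $t+q(1-3t)=1/3+(1-3q)(z-2\eta)$, for $q\le1/6$ we have
\begin{equation}\label{eq:b}
b\ge\frac13+\left(\frac z2+\frac\sigma4\right)-\left(2r^2+qW_h+208q^2+\frac\lambda4\right).
\end{equation}
Let $\ell$ be the number of gains $a_i$ that exceed $100r^2$.

\emph{(Case 1: $W_\ell\le r$)} Then $\ell\le1/(100r)$. Take $h=\ell$, $\lambda=100r^2$ and $q\in[r/2,r]$; for large $n$ we have $q\ge1/n$. The second bracket in \eqref{eq:b} is at most $236r^2$. The first bracket is larger. Indeed, either $z=10^8r^2$, or $1/n=10^{12}r^3$ and $\sigma/4\ge\sqrt{r/(2n)}/128>5000r^2$. So $b\ge1/3$. The event $R\cap[\ell]=\emptyset$ has probability at least $1-q\ell\ge1/2$, and Lemma~\ref{lem:cap}(1) gives $I\ge c_0r/4$.

\emph{(Case 2: $W_\ell>r$)} Let $m\le\ell$ be minimal with $W_m>r$. Then $100r^2(m-1)\le r$, so $m\le1/r$. For each $j\le m$ take $h=j-1$, $\lambda=a_j$ and
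\[
0<q\le q_j=\tfrac1{40}\min\{\sqrt{a_j},1/j\}.
\]
Since $W_h\le r<\sqrt{a_j}/10$, the second bracket in \eqref{eq:b} is at most
\[
\left(\frac1{50}+\frac1{400}+\frac{208}{1600}+\frac14\right)a_j<(1-4q)\,a_j.
\]
By Lemma~\ref{lem:cap}(2), given $R\cap[j]=\{j\}$, the value $1/3$ is reached with probability at least $c_0$. These events are disjoint for different $j$, and the $j$-th has probability $q(1-q)^{j-1}\ge q/2$. Therefore
\[
I\ge\sum_{j=1}^m\int_0^{q_j}\frac{c_0q}2\,dq=\frac{c_0}{6400}\sum_{j=1}^m\min\{a_j,j^{-2}\}.
\]
If $a_j\le j^{-2}$ for all $j\le m$, the last sum is $W_m>r$. Otherwise $a_j>j^{-2}$ for some $j\le m$. Then each of the first $j$ terms is at least $j^{-2}$, and the sum is at least $1/j\ge r$.
\end{proof}

\subsection{Matching bounds on the run time.}\label{sec:time}
The following theorem describes how the run time depends on the accuracy.

\begin{theorem}\label{thm:time}
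Let $0\le\delta\le1/100$, possibly depending on $n$, and let $\Delta=\delta+n^{-2/3}$. Consider the expected run time of the \ea with $\pmut$ for ratio $1/3-\delta$.
\begin{enumerate}[(1)]
\item It is $\mathcal{O}(n\log(1/\Delta)+n^{\beta-1}/\sqrt\Delta)$ for every non-negative submodular function and every initial solution.
\item It is $\Omega(n^{\beta-1}/\sqrt\Delta)$ for some non-negative submodular function and some initial solution.
\end{enumerate}
The implicit constants depend only on $\beta$.
\end{theorem}
\begin{proof}
\emph{(1)} Let $z=1/3+\eta-f(S)$. Until the target is reached we have $z>\delta+\eta$. Define $\Phi=1+\ln(z/(\delta+\eta))$ until then, and $\Phi=0$ afterwards. This potential never increases, and it starts at $\mathcal{O}(\log(1/\Delta))$.

A flip that gains $y>0$ lowers $\Phi$ by at least $\min\{1,y/z\}$. If $G(S)>z$, these amounts sum to at least $1$ over the $n$ single flips, so $\Phi$ drops by at least $p_1/n$ in expectation. If $G(S)\le z$, Lemma~\ref{lem:jump} shows that the next step reaches the target with probability at least some $\pi=\Omega(n^{1-\beta}\sqrt\Delta)$. Thus the potential that equals $n\Phi/p_1+1/\pi$ before the target is reached, and $0$ afterwards, has drift at least $1$. The additive drift theorem gives the claim.

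\emph{(2)} For large $n$ we have $\Delta\le1/72$. Take $f_2$ with $\gamma=\Delta$ and $w=1+18\Delta\le2$, and start at $S=A\cup B$. This solution misses the target, because
\[
\frac{f_2(S)}{\opt}\le\frac{1+\Delta}{3+18\Delta}=\frac13-\frac{5\Delta}{3+18\Delta}<\frac13-\delta.
\]
Let $p=k/n$ and $q=1-p$. By \eqref{eq:psi2}, $\psi_2(p)\ge q^2p-18\Delta p^2$. We bound $\pi_k$ with Lemma~\ref{lem:trap} in three ranges.

For $1\le k\le n/2$ we have $\psi_2(p)\ge p/8$. So $\pi_k\le8e^{-\Omega(k)}$, and $\pi_k=0$ unless $k\ge\Delta n/20\ge n^{1/3}/20$.

For $k>n/2$ and $q^2\ge72\Delta$ we have $\psi_2(p)\ge q^2/4$. With $j=n-k$ this gives $\pi_k\le8\exp(-\Omega(j^3/n^2))$. These bounds sum to $\mathcal{O}(n^{2/3})=\mathcal{O}(n\sqrt\Delta)$.

Only $\mathcal{O}(n\sqrt\Delta)$ values $k>n/2$ have $q^2<72\Delta$, and for them we use $\pi_k\le1$.

Each $k>n/2$ is drawn with probability $\mathcal{O}(n^{-\beta})$. Hence a step leaves $S$ with probability at most $e^{-\Omega(n^{1/3})}+\mathcal{O}(n^{1-\beta}\sqrt\Delta)=\mathcal{O}(n^{1-\beta}\sqrt\Delta)$.
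\end{proof}

For $\beta\ge2$ the two bounds agree for all $0\le\delta\le1/100$. The choices $\delta=0$ and $\delta=\varepsilon/n$ give the following.

\begin{corollary}
Fix $\varepsilon\ge0$, and consider the \ea with $\pmut$ and the ratio $1/3-\varepsilon/n$. The worst expected run time over all non-negative submodular functions and all initial solutions is $\Theta(n^{\beta-2/3})$ if $\beta>5/3$. It is $\mathcal{O}(n\log n)$ if $1<\beta\le5/3$.
\end{corollary}

\subsection{A lower bound from a random initial solution.}\label{sec:uniform}
When few bits are flipped on average, a random initial solution does not remove the need for mutations of linear size.

\begin{theorem}\label{thm:uniform}
Fix $0<\gamma<1$, and consider an unbiased operator with $p_1=\Omega(1)$ and $\expect K=\mathcal{O}(1)$. There is a weighted directed cut function on which the \ea, started uniformly at random, needs expected time $\Omega(1/\pr{K\ge\gamma n/2})$ to exceed $\gamma\cdot\opt$.
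\end{theorem}
\begin{proof}
Fix $v\in V$, and let $x$ be the fraction of $V\setminus\{v\}$ that lies in $X$. Let $f(X)=x$ if $v\notin X$, and $f(X)=\gamma(1-x)$ if $v\in X$. This is the cut function of a star with arcs in both directions, and $\opt=1$. To exceed $\gamma$, a solution must omit $v$.

\emph{(Phase 1)} Let $N=\lceil(n/p_1)\ln(8/\gamma)\rceil$. With probability $\frac12(1-\expect K/n)^N=\Omega(1)$, the initial solution contains $v$ and none of the first $N$ mutations flips it. Condition on this event. The mutations remain independent, and each flips exactly a given element other than $v$ with probability at least $p_1/n$. So $x$ never grows during these steps, and its mean after them is at most $(1-p_1/n)^N\le\gamma/8$. By Markov's inequality, $x\le\gamma/4$ then holds with probability at least $1/2$.

\emph{(Phase 2)} From then on the fitness is at least $3\gamma/4$, and $x\le\gamma/4$ for as long as $v$ stays in the solution. An offspring without $v$ is accepted only if it has $x\ge3\gamma/4$. This takes at least $1+\gamma(n-1)/2\ge\gamma n/2$ flips.
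\end{proof}

For $\pmut$ with $\beta>2$ the hypotheses hold, and the bound is $\Omega(n^{\beta-1})$. By Theorem~\ref{thm:time}(1), the worst-case expected run time from a uniform initial solution is therefore $\Theta(n^{\beta-1})$ for every fixed ratio in $(0,1/3)$.

\section{Symmetric Functions under a Matroid Constraint}\label{sec:matroid}
Now let $f$ be symmetric, that is, $f(X)=f(\overline X)$, and let $\opt$ be its maximum over the independent sets of a matroid. As in~\cite[Section~5]{FGQW}, an independent set $X$ has fitness $f(X)$, and a dependent set has fitness $\mathrm{rank}(X)-|X|<0$. It is shown there that the \ea reaches the ratio $1/3-\varepsilon/n$ in expected polynomial time. A heavy tail cannot raise the constant, because the constraint can reject almost all large mutations.

\begin{theorem}\label{thm:matroid}
Fix $0<\varepsilon<1$, and consider an unbiased operator with $p_1=\Omega(1)$. There are a weighted undirected cut function and a partition matroid on which the \ea, started uniformly at random, has expected run time $2^{\Omega(n)}$ for ratio $1/3+\varepsilon$.
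\end{theorem}
\begin{proof}
Let $m=\lfloor\theta n\rfloor$ for a small constant $\theta>0$. Take disjoint sets $B,D$ of size $m$ and an element $v$ outside them. The independent sets are the subsets of $B\cup D$ of size at most $m$. Join each element of $D$ to each element of $B$ with weight $1/m^2$, and to $v$ with weight $(2-\varepsilon)/m$. An independent set that contains fractions $b$ of $B$ and $d$ of $D$ has value $b+(3-\varepsilon-2b)d$. So $\opt\ge f(D)=3-\varepsilon$, while all subsets of $B$ have value at most $1$ and miss the target.

\emph{(Phase 1)} We may assume that an independent set is found almost surely, since otherwise the expected run time is infinite. The fitness of dependent sets is invariant under permutations of $B\cup D$, and any independent offspring of a dependent set is accepted. Hence the first independent solution is uniform among the subsets of $B\cup D$ of its size. It lies in $B$ with probability at least $4^{-m}$.

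\emph{(Phase 2)} Let the current solution be a subset of $B$ of size $j<m$. A step changes it only if the flipped set is non-empty and lies in $B\cup D$, which has probability at most $2m/n$. A step adds a single element of $B$ with probability $p_1(m-j)/n$, and this move is accepted. So the next change is of this kind with probability at least $p_1(m-j)/(2m)$. The run thus proceeds to $B$, through subsets of $B$, with probability at least $(p_1/2)^m\,m!/m^m\ge(p_1/(2e))^m$.

\emph{(Phase 3)} An independent set $X\ne B$ has $y=1-b>0$ and $d\le y$, so $f(X)\le1-y(\varepsilon-2y)$. To leave $B$, a mutation must therefore flip at least $\varepsilon m/2$ bits, all of them in $B\cup D$. This has probability at most $(2\theta)^{\varepsilon m/2}$.

The expected run time is at least $(p_1/(8e))^m(2\theta)^{-\varepsilon m/2}$, which exceeds $2^m$ if $\theta$ is small enough.
\end{proof}

This bound concerns the expected run time, which is the measure used in~\cite{FGQW}. The proof rests on a rare event and does not describe a typical run.

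\section{Conclusions}
For guarantees that hold from every initial solution, the part of the tail beyond $n/2$ bits raises the ratio of the \ea from $1/4$ to $1/3$, and cutting off any constant fraction of the range lowers it. The exact complement plays no special role: on the hardest functions the last $\Theta(n^{2/3})$ mutation sizes contribute, which leads to the run time $\Theta(n^{\beta-2/3})$ for $\beta>5/3$.

Our lower bounds in Theorems~\ref{thm:ratio} and~\ref{thm:time} do not cover a uniform initial solution. In that setting we do not know whether $\fmut$ reaches the ratio $1/3$ in expected polynomial time. For $\pmut$ with $\beta>2$, we only place the worst-case expected time for this ratio between $\Omega(n^{\beta-1})$ and $\mathcal{O}(n^{\beta-2/3})$. We also leave open whether the factor $\log n$ is needed for $\beta\le5/3$.

\end{document}
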